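# A Near-Optimal Edge-Separable Decomposition Theorem for Rational Product Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yianilos extended the Baum-Welch/EM decomposition to ratios of path sums on directed acyclic graphs. His subproblems raise every denominator weight ratio to the power ℓ, the depth of the graph, and so support steps of order 1/ℓ. For every graph with positive weights we determine, up to a universal constant, which vectors of per-edge steps in [0,1] can be supported by any bound that separates the logarithm of the denominator edge by edge. The criterion consists of a variance inequality and one inequality for each interval of edges. It is convex, can be tested with a cubic number of operations, and involves no assumption of mixing or layering.

Our main result is a decomposition that attains these steps up to that constant. A version in Yianilos's original power form loses a further logarithmic factor, which in general cannot be avoided. The constant we prove is very poor. When all paths have equal length and a common step is used, we also give a bound with nearly sharp constants.

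**Keywords:** Baum-Welch, Expectation Maximization (EM), discriminative training, iterative scaling, separable majorization, Bernstein inequality.

## 1 Introduction

Consider a directed acyclic graph (DAG) with one source, one sink, and a positive parameterized weight on each edge. Its *value* is obtained by multiplying the weights along each source-sink path and adding the results. Following [17], a *rational product flow* is the quotient $\Phi=N/D$ of the values of two such graphs. The parameters fall into independent groups $\Psi_1,\dots,\Psi_k$, and each weight $w_e$ depends on one group. We write $\mathcal N_i$ and $\mathcal D_i$ for the numerator and denominator edges that depend on group $i$. Conditional training of a hidden Markov model (HMM) maximizes such a quotient.

Fix current parameters $\Psi$, let $\Psi'$ be a candidate replacement, and put $\theta_e=\log(w_e(\Psi')/w_e(\Psi))$. Draw a denominator path with probability proportional to its current value. Let $X_e$ indicate that it uses edge $e$, and let $\gamma_e=\mathbb EX_e$. Define $\gamma^N_e$ likewise for the numerator. Then

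$$\log\frac{D(\Psi')}{D(\Psi)}=\theta\cdot\gamma+\Lambda(\theta),\qquad \Lambda(\theta)=\log\mathbb E\,e^{\theta\cdot(X-\gamma)} .$$

The Baum-Welch/EM inequality [3, 7] gives $\log (N(\Psi')/N(\Psi))\ge\sum\gamma^N_e\theta_e$. Hence every *separable bound* $\Lambda(\theta)\le\sum_e\varphi_e(\theta_e)$ with $\varphi_e(0)=0$ splits an iteration into $k$ independent subproblems. Theorem 2 of [17] rests on the *power bound*

$$\log\frac{D(\Psi')}{D(\Psi)}\le\sum_e\frac{\gamma_e}{L_e}\left(e^{L_e\theta_e}-1\right)\tag{1}$$

with every $L_e$ equal to the length $\ell$ of the longest path.

To compare separable bounds, say that one *supports the steps* $\mu_e\in[0,1]$ if $\varphi_e(x)\le\gamma_ex^2/(2\mu_e)$ for $|x|\le\mu_e$. Over this range the penalty is at most half the size of the first-order term. The bound of [17] supports the steps $1/(2\ell)$. Call $\mu$ *admissible* if some separable bound supports it, that is, if

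$$\Lambda(\theta)\le\sum_e\frac{\gamma_e\theta_e^2}{2\mu_e}\qquad\text{whenever all }|\theta_e|\le\mu_e .\tag{2}$$

Throughout, an edge with $\mu_e=0$ is frozen: we require $\theta_e=0$ and omit its term. This accommodates constant weights.

We describe the admissible vectors of every graph. Number the denominator edges $1,\dots,m$ in any way that increases along paths, for instance by a topological order of their tails. For a set $I$ of edges let $W_I=\sum_{e\in I}\mu_eX_e$, and call $M_I=\mathbb EW_I$ its *mass*. Call $\mu\in[0,1]^m$ *feasible* if

$$\operatorname{Var}(\theta\cdot X)\le\sum_e\gamma_e\theta_e^2/\mu_e\qquad\text{for all }\theta,\tag{3}$$

$$\mathbb E\,e^{-W_I}\le e^{-M_I/2}\qquad\text{for every interval }I\subseteq\{1,\dots,m\}.\tag{4}$$

Theorem 1 shows that admissible vectors are feasible, and that a universal multiple of any feasible vector is admissible. Theorem 2, our main result, gives the corresponding decompositions. Theorem 3 supplies small constants for graphs whose paths all have one length, such as HMM trellises.

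Exponents that count active features go back to iterative scaling [5, 6]. Algorithms in this spirit were developed for conditional mixtures in [12] and for discriminative HMM training in [10]. Separable overapproximations also determine the steps of parallel coordinate descent [16]. The extended Baum-Welch method [9] exploits a special parametric form, and the quadratic bound of [11] is not separable, so these two lie outside our comparison.

Apart from [17], the closest work concerns Bernstein inequalities for Markov chains, of which (2) is an instance. For stationary chains these follow from a spectral or pseudo-spectral gap [13, 14, 15], or from a resolvent bound [19]. Zanetti [18] proves concentration for inhomogeneous chains under curvature or spectral contraction. These results give sufficient conditions. Our criterion is also necessary, assigns each edge its own scale, and applies to chains that never forget their first move. Condition (3) is a weighted form of spectral independence [2]. The known passage from spectral to entropic independence [1] assumes such a condition under all reweightings, whereas we need (3) at the current weights alone.

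We borrow several techniques. Splitting a transfer operator along the constants and their complement is standard in the spectral approach [13, 14]. Lemma 4 uses a cluster expansion of the kind familiar from statistical mechanics. Lemma 6 uses the duality between Hölder-type and entropy inequalities [4], and its logarithm parallels the one relating spectral gaps to log-Sobolev constants [8].

## 2 Near-Optimal Rational Decomposition

Let $C$ be the covariance matrix of $X$. We use two forms of the Markov property. First, given $X_e=1$, the parts of the path before and after $e$ are independent. Second, the path's edges numbered at most $t$ form an initial segment, which ends at some vertex $U_t$. Given $U_t$, this segment is independent of the remainder. In both cases the reason is that any allowed first part may be joined to any allowed second part, and their values multiply.

**Lemma 1** *Condition (3) holds if and only if every function $G$ of the path satisfies*

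$$\sum_e\mu_e\gamma_e\big(\mathbb E[G\mid X_e=1]-\mathbb EG\big)^2\le\operatorname{Var}G.\tag{5}$$

*The feasible set is convex, and membership can be tested with $O(m^3)$ arithmetic operations and exponentials.*

proof: Put $g_e=\mathbb E[G\mid X_e=1]-\mathbb EG$, so that $\operatorname{Cov}(G,\theta\cdot X)=\sum\gamma_e\theta_eg_e$. Cauchy-Schwarz gives (5) from (3) on taking $\theta_e=\mu_eg_e$, and (3) from (5) on taking $G=\theta\cdot X$. Convexity follows because (5) is linear in $\mu$ and $\log\mathbb Ee^{-W_I}+M_I/2$ is convex in $\mu$.

One forward pass from each edge yields $C$. Condition (3) says that $\operatorname{diag}(\gamma_e/\mu_e)-C$, restricted to unfrozen edges, is positive semidefinite. Each of the $O(m^2)$ conditions (4) takes one forward pass. □

We treat increasing and decreasing weights separately. For increasing weights the variance condition suffices.

**Lemma 2** *Assume (3), and let $0\le a_e<2\mu_e$ on unfrozen edges and $a_e=0$ elsewhere. Then*

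$$\log\mathbb E\prod_e(1+a_eX_e)\le\sum_e\frac{\gamma_ea_e}{1-a_e/(2\mu_e)} .$$

*In particular $\Lambda(\theta)\le3\sum\gamma_e\theta_e^2/\mu_e$ whenever $0\le\theta_e\le\mu_e/2$ for all $e$.*

proof: Let $F_t=\prod_{e\le t}(1+a_eX_e)$ and $Z_t=\mathbb EF_t$. Put $y_e=\mathbb E[F_{e-1}\mid X_e=1]/Z_{e-1}$ and $v_e=a_ey_e$. Then $Z_e=Z_{e-1}(1+\gamma_ev_e)$, so $\log Z_m\le\sum\gamma_ea_ey_e$.

Take the covariance of $X_e$ with both sides of $F_{e-1}=1+\sum_{d<e}a_dX_dF_{d-1}$. By the Markov property at $d$,

$$\gamma_e(y_e-1)=\sum_{d<e}v_d\,C_{de}\,\Omega_{de},\qquad \Omega_{de}=\frac{\min(Z_{d-1}^2,Z_{e-1}^2)}{Z_{d-1}Z_{e-1}}.\tag{6}$$

Here $\Omega_{de}=Z_{d-1}/Z_{e-1}$ for $d<e$, because $Z_t$ is nondecreasing.

The kernel $\min(s,t)$ is positive semidefinite on the positive reals, so $\Omega$ is positive semidefinite with unit diagonal. By the Schur product theorem its entrywise product with $\operatorname{diag}(\gamma_e/\mu_e)-C$ is positive semidefinite. Multiplying (6) by $v_e$ and summing therefore gives

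$$\sum_e\gamma_ev_e(y_e-1)\le\frac12\sum_{d,e}v_dv_eC_{de}\Omega_{de}\le\sum_e\frac{\gamma_ev_e^2}{2\mu_e}.$$

With $b_e=a_e/(2\mu_e)$ this says $\sum\gamma_ea_e[y_e-(1-b_e)y_e^2]\ge0$. Hence

$$\log Z_m\le\sum\gamma_ea_e\big[2y_e-(1-b_e)y_e^2\big]\le\sum\frac{\gamma_ea_e}{1-b_e}.$$

For the last claim take $a_e=e^{\theta_e}-1$. Then $a_e\le\theta_e+\theta_e^2$, $a_e\le1.3\,\theta_e$ and $b_e\le1/3$. It follows that $a_e/(1-b_e)\le a_e+3a_e^2/(4\mu_e)\le\theta_e+3\theta_e^2/\mu_e$. □

For decreasing weights we place random *marks* on the edges of the path, independently given the path. A set of edges is *idle* if it contains no marked edge, and *active* otherwise.

Let $H_t$ be the $L^2$ space of the law of $U_t$. Suppose $G\in[0,1]$ is determined by the path's edges in an interval $(s,t]$ and their marks. Define $T[G]:H_t\to H_s$ by

$$T[G]\,y=\mathbb E[\,G\,y(U_t)\mid U_s].$$

This operator has nonnegative entries and norm at most 1. For consecutive intervals the Markov property gives $\mathbb E[G_1\cdots G_n]=\langle1,T[G_1]\cdots T[G_n]1\rangle$.

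**Lemma 3** *Assume (3), and mark each edge $e$ of the path with probability $p_e\le\eta\mu_e$. For every interval $(s,t]$ and every $y\in H_t$ of mean zero, $\|T[1_{\rm active}]\,y\|\le\sqrt\eta\,\|y\|$.*

proof: Let $x\in H_s$, and let $\chi_e$ indicate that the edges numbered strictly between $s$ and $e$ carry no mark. Splitting according to the first marked edge,

$$\langle x,T[1_{\rm active}]y\rangle=\sum_{s<e\le t}p_e\gamma_e\;\mathbb E[x(U_s)\chi_e\mid X_e=1]\;\mathbb E[y(U_t)\mid X_e=1].$$

At most one edge is first, so $\sum p_e\gamma_e\,\mathbb E[x(U_s)^2\chi_e\mid X_e=1]\le\|x\|^2$. By (5), $\sum p_e\gamma_e\,\mathbb E[y(U_t)\mid X_e=1]^2\le\eta\|y\|^2$. Cauchy-Schwarz completes the proof. □

From now on fix

$$\kappa=10^{-42},\qquad B=10^{45},\qquad p_e=\kappa\mu_e .$$

If the total mass is at least $B$, cut $\{1,\dots,m\}$ into consecutive *windows* of mass between $B$ and $3B$. To do so, close a window as soon as its mass reaches $B$, and attach any remainder to the last window. Each edge has mass at most 1, so the bounds hold.

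Condition (4) makes a single long idle stretch unlikely. The next lemma extends this to arbitrary collections of windows.

**Lemma 4** *If $\mu$ is feasible and $S$ is any set of windows, then all windows of $S$ are idle with probability at most $4^{-|S|}$.*

proof: Let $I$ be an interval and $F\subseteq I$. Jensen's inequality and (4) give $\mathbb Ee^{-2\kappa W_I}\le e^{-\kappa M_I}$. Lemma 2 gives $\mathbb Ee^{2\kappa W_F}\le e^{4\kappa M_F}$. By Cauchy-Schwarz,

$$\mathbb P(I\setminus F\text{ idle})\le\mathbb Ee^{-\kappa W_I+\kappa W_F}\le\exp\!\big(-\tfrac12\kappa M_{I\setminus F}+\tfrac32\kappa M_F\big).\tag{7}$$

In particular a window is idle with probability at most $e^{-500}$.

For each window write $T=T[1]$ and $J=T[1_{\rm idle}]$. Let $\Pi y$ be the constant $\mathbb Ey$, and put $R=T-J-\Pi$. Then $Ry=(T-J)(y-\mathbb Ey)-(\mathbb Ey)J1$, so Lemma 3 gives

$$\|R\|\le\sqrt\kappa+e^{-250}\le10^{-20}.$$

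Also $|R|\le T+\Pi$ entrywise.

Take $n$ consecutive windows, and assign to each an operator $O_j$ equal to its $J$ or its $R$. We claim that

$$|\langle1,O_1\cdots O_n1\rangle|\le10^{-n}.\tag{8}$$

Let $R$ occur $p$ times. If $p>n/20$, the norm bound proves (8). Otherwise replace each $R$ by $T+\Pi$ and expand into $2^p$ terms. Each term factors at the occurrences of $\Pi$ into probabilities of the form (7), with $F$ made up of the windows assigned $T$. So each term is at most

$$\exp\!\big(-\tfrac12\kappa B(n-p)+\tfrac92\kappa Bp\big)\le e^{-250n},$$

and (8) follows.

The probability in the lemma equals $\langle1,\prod O_j\,1\rangle$, where the product runs over all windows, with $J$ on $S$ and $T$ elsewhere. Expand each $T$ as $\Pi+(T-\Pi)$. The resulting terms are indexed by the set $S'\supseteq S$ of windows not assigned $\Pi$, and each term factors over the maximal runs of consecutive windows in $S'$. Since $T-\Pi=J+R$, inequality (8) bounds the factor of a run of length $n$ by $2^n10^{-n}=5^{-n}$ in absolute value.

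A factor vanishes unless its run starts in $S$, because $\langle1,(T-\Pi)y\rangle=0$ for all $y$. A contributing $S'$ is thus determined by listing, for each window of $S$, how many consecutive windows of $S'\setminus S$ immediately follow it. The total is at most $(\sum_{n\ge1}5^{-n})^{|S|}=4^{-|S|}$. □

**Lemma 5** *If $\mu$ is feasible and $0\le\delta_e\le\mu_e/(90B)$ for all $e$, then $\Lambda(-\delta)\le5000B\sum\gamma_e\delta_e^2/\mu_e$.*

proof: Let $Y=\delta\cdot X\ge0$. If $\mathbb EY\le1$, then $e^x\le1+x+2x^2$ for $x\le1$ gives $\Lambda(-\delta)\le2\operatorname{Var}Y$, and (3) finishes the proof.

Otherwise the total mass exceeds $B$, so windows exist, and each contributes at most $1/30$ to $\mathbb EY$. Group consecutive windows greedily into *blocks* that each contribute between $1/30$ and $1/10$. For block $j$, let $n_j$ be its number of windows, $Y_j$ its part of $Y$, and $\bar Y_j=\mathbb EY_j$. Let $\sigma_j^2$ be its part of $\sum\gamma_e\delta_e^2/\mu_e$, so that $\operatorname{Var}Y_j\le\sigma_j^2$. Cauchy-Schwarz gives $1/900\le\bar Y_j^2\le3Bn_j\sigma_j^2$, whence

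$$2^{-n_j}\le\frac1{2n_j}\le1350B\sigma_j^2.\tag{9}$$

Put $G_j=e^{-2Y_j}1_{\text{block }j\text{ active}}$ and $A_j=T[G_j]$. We bound $\|A_j\|$, dropping the subscript for the moment.

Introduce independent marks of a second kind, with probabilities $1-e^{-2\delta_e}\le2\kappa\mu_e$. Given the path, $e^{-2Y_j}$ is the probability that the block contains none of them. Thus

$$A=T[1_{\text{some mark of either kind}}]-T[1_{\text{some mark of the second kind}}].$$

By Lemma 3, $A$ has norm at most $2\sqrt{3\kappa}\le0.3$ on functions of mean zero.

Let $z=\mathbb Ee^{-2Y_j}$. Jensen's inequality and Taylor's theorem give $0.8\le z\le e^{-2\bar Y}+2\sigma^2$, and clearly $0\le\langle1,A1\rangle\le z$. The function $e^{-2x}$ is 2-Lipschitz on $x\ge0$, so by Lemma 4 the standard deviation of $G$ is at most $s=2\sigma+2^{-n}$. Hence $|\langle x,A1\rangle|\le s\|x\|$ and $|\langle1,Ay\rangle|\le s\|y\|$ for $x,y$ of mean zero. It follows that

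$$\|A\|\le\left\|\begin{pmatrix}z&s\\ s&0.3\end{pmatrix}\right\|\le z+\frac{s^2}{z-0.3}\le e^{-2\bar Y}+18\sigma^2+4\cdot4^{-n}.$$

Since $\bar Y\le1/10$, this is at most $\exp(-2\bar Y+22\sigma^2+5\cdot4^{-n})$. Therefore

$$\|A\|^{1/2}+2^{-n}\le\exp(-\bar Y+11\sigma^2+3\cdot2^{-n}).\tag{10}$$

Now split $\mathbb Ee^{-Y}$ according to the exact set $S$ of idle blocks. By Cauchy-Schwarz and Lemma 4,

$$\begin{aligned}
\mathbb Ee^{-Y}&\le\sum_S\mathbb P(\text{all blocks of }S\text{ idle})^{1/2}\Big(\mathbb E\prod_{j\notin S}G_j\Big)^{1/2}\\
&\le\sum_S\prod_{j\in S}2^{-n_j}\prod_{j\notin S}\|A_j\|^{1/2}=\prod_j\big(\|A_j\|^{1/2}+2^{-n_j}\big).
\end{aligned}$$

By (9) and (10), $\Lambda(-\delta)\le(11+4050B)\sum_j\sigma_j^2$. □

Lemmas 2 and 5 control the two directions of change. Together they give the characterization.

**Theorem 1** *Let $c=10^{-50}$. For every DAG with positive weights and every $\mu\in[0,1]^m$:*

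*(i) if $\mu$ is admissible, then $\mu$ is feasible;*

*(ii) if $\mu$ is feasible, then $c\mu$ is admissible.*

proof: The Hessian of $\Lambda$ at 0 is $C$, so (2) implies (3). Taking $\theta_e=-\mu_e$ on $I$ and 0 elsewhere in (2) gives (4). This proves (i).

For (ii), let $|\theta_e|\le c\mu_e$, and write $\theta=\theta^+-\theta^-$ in positive and negative parts. Note that $2c\le1/(90B)$. Convexity of $\Lambda$ and Lemmas 2 and 5 give

$$\Lambda(\theta)\le\tfrac12\Lambda(2\theta^+)+\tfrac12\Lambda(-2\theta^-)\le10^4B\sum\frac{\gamma_e\theta_e^2}{\mu_e}\le\sum\frac{\gamma_e\theta_e^2}{2c\mu_e}.\qquad\square$$

Inequality (2) holds on a box. The next lemma converts it into a power bound, which has no such constraint.

**Lemma 6** *If $\nu$ is admissible, then (1) holds for all $\theta$ with $L_e=2\max(1,\log(1/\gamma_e))/\nu_e$.*

proof: Reweight the path law by $e^{\theta\cdot X}$. Let $q_e=\gamma_e(1+u_e)$ be the new edge probabilities, and $K$ the Kullback-Leibler divergence of the new law from the old. Then $\log\mathbb Ee^{\theta\cdot X}=\theta\cdot q-K$. By Jensen's inequality, every $\theta'$ satisfies $\theta'\cdot(q-\gamma)-\Lambda(\theta')\le K$.

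Choose $\theta'_e=\nu_e\min(u_e,1)$ and apply (2). This gives $\sum\nu_e\gamma_eH(u_e)\le K$, where $H(u)=u^2/2$ for $u\le1$ and $H(u)=u-1/2$ for $u>1$.

Let $h(u)=(1+u)\log(1+u)-u$. From $\log(1+u)\le u$ we get both $h(u)\le u^2$ and $h(u)\le u\log(1+u)$. Use the first bound for $u_e\le1$. For $u_e>1$ use the second, with $1+u_e\le1/\gamma_e$. In both cases $h(u_e)\le\nu_eL_eH(u_e)$, so $\sum\gamma_eh(u_e)/L_e\le K$. Therefore

$$\log\mathbb Ee^{\theta\cdot X}\le\sum\frac{\gamma_e}{L_e}\big[L_e\theta_e(1+u_e)-h(u_e)\big].$$

The maximum over $u$ of $x(1+u)-h(u)$ is $e^x-1$, which proves (1). □

**Theorem 2 (Main Result)** *Consider a rational product flow with positive weights. Let $\mu$ be feasible for its denominator at $\Psi$, and put $\nu=c\mu$. Define $k$ separate subproblems, either all by*

$$Q_i(\Psi_i')=\sum_{e\in\mathcal N_i}\gamma^N_e\theta_e-\sum_{e\in\mathcal D_i}\gamma_e\Big(\theta_e+\frac{\theta_e^2}{2\nu_e}\Big),\qquad\text{subject to }|\theta_e|\le\nu_e\text{ on }\mathcal D_i,\tag{11}$$

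*or all by*

$$Q_i(\Psi_i')=\sum_{e\in\mathcal N_i}\gamma^N_e\theta_e-\sum_{e\in\mathcal D_i}\frac{\gamma_e}{L_e}\left[\Big(\frac{w_e(\Psi')}{w_e(\Psi)}\Big)^{L_e}-1\right],\qquad L_e=\frac{2\max(1,\log(1/\gamma_e))}{\nu_e},\tag{12}$$

*with frozen weights held fixed. Then $Q_i(\Psi_i)=0$ and*

$$\log\Phi(\Psi')-\log\Phi(\Psi)\ge\sum_{i=1}^kQ_i(\Psi'_i).$$

*So a gain in any subproblem, with no loss in the others, increases $\Phi$.*

*Conversely, the steps in $[0,1]$ supported by any separable bound form a feasible vector. So do the reciprocals of any exponents $L'_e\ge1$ for which (1) holds for all $\theta$. Thus, on every edge at once, (11) can match any such steps to within the factor $1/c$, and (12) can match any such exponents to within the factor $(2/c)\max(1,\log(1/\gamma_e))$.*

proof: Bound the numerator below by the Baum-Welch/EM inequality. Bound the denominator above by Theorem 1(ii) for (11), and by Theorem 1(ii) followed by Lemma 6 for (12). Collecting terms by parameter group gives the stated inequality.

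The converse for steps is Theorem 1(i). For exponents put $\mu_e=1/L'_e$. Comparing second derivatives of (1) at $\theta=0$ gives (3). Taking $\theta_e=-\mu_e$ on $I$ and 0 elsewhere gives $\log\mathbb Ee^{-W_I}\le-(1-1/e)M_I$, which implies (4). □

When all paths have the same length, a common rescaling turns every small change of weights into an increase. The argument of Lemma 2 then suffices by itself.

**Theorem 3** *Suppose all source-sink paths of the denominator have $\ell$ edges. Let $\lambda\ge1$ satisfy $C\preceq\lambda\operatorname{diag}(\gamma)$, and let $0<\varepsilon<1/2$. If $a_e=w_e(\Psi')/w_e(\Psi)-1$ satisfies $|a_e|\le\varepsilon/\lambda$ for all $e$, then*

$$\log\frac{D(\Psi')}{D(\Psi)}\le\sum_e\gamma_e\Big(a_e+\frac{\lambda}{1-2\varepsilon}\cdot\frac{a_e^2}2\Big).$$

*If $\lambda$ is the least constant with $C\preceq\lambda\operatorname{diag}(\gamma)$, then no bound of this form with a coefficient below $\lambda-1$ in place of $\lambda/(1-2\varepsilon)$ holds near $a=0$.*

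proof: The edges form $\ell$ layers, and each path uses one edge per layer. Put $\rho=(1-\varepsilon/\lambda)^{-1}$ and $\tilde a_e=\rho(1+a_e)-1\in[0,2\rho\varepsilon/\lambda]$. Let $F_t$ be the product of $1+\tilde a_eX_e$ over the first $t$ layers, and let $Z_t=\mathbb EF_t$. For $e$ in layer $t$ define $x_e$ by $1+x_e=\mathbb E[F_{t-1}\mid X_e=1]/Z_{t-1}$.

We have $Z_t/(\rho Z_{t-1})=1+\sum\gamma_ea_e(1+x_e)$, summed over layer $t$. Also $D(\Psi')/D(\Psi)=Z_\ell/\rho^\ell$. So $\log(D(\Psi')/D(\Psi))\le\sum_e\gamma_ea_e(1+x_e)$, and it remains to bound $\sum\gamma_ea_ex_e$.

As in (6), $\gamma_ex_e=\sum_d\tilde a_d(1+x_d)C_{de}\Omega_{de}$, where $d$ runs over earlier layers and $\Omega$ now depends only on the layers of $d$ and $e$. The sum of $C_{de}$ over $d$ in a layer is zero. We may therefore replace $\tilde a_d(1+x_d)$ by

$$v_d=\tilde a_d(1+x_d)-(\rho-1)=\rho a_d+\tilde a_dx_d.$$

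Multiply by $v_e$ and sum. The omitted same-layer terms are variances and hence nonnegative, so the Schur product theorem gives $\sum\gamma_ev_ex_e\le\frac\lambda2\sum\gamma_ev_e^2$. Rearranging and maximizing over each $x_e$,

$$\rho\sum\gamma_ea_ex_e\le\sum\gamma_e\Big[\frac\lambda2(\rho a_e+\tilde a_ex_e)^2-\tilde a_ex_e^2\Big]\le\sum\frac{\gamma_e\lambda\rho^2a_e^2}{2(1-\lambda\tilde a_e/2)}.$$

Now $\rho/(1-\lambda\tilde a_e/2)\le\rho/(1-\rho\varepsilon)\le1/(1-2\varepsilon)$, which proves the bound. Finally, if it held near 0 with coefficient $\lambda'$, second derivatives in $\theta$ would give $C\preceq(\lambda'+1)\operatorname{diag}(\gamma)$. □

## 3 Discussion

Feasible vectors are often easy to find. Suppose that

$$\mathbb E(\theta\cdot X)^2\le\sum\gamma_e\theta_e^2/\mu_e\qquad\text{for all }\theta.\tag{13}$$

Then (3) holds, and so does (4), because $\mathbb Ee^{-W_I}\le1-M_I+\frac12\mathbb EW_I^2\le1-\frac12M_I$. By Cauchy-Schwarz along the path, (13) holds whenever $\mathbb E[\sum_d\mu_dX_d\mid X_e=1]\le1$ for every $e$. The choice $\mu_e=1/\ell$ is a special case.

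The gain over [17] can be of order $\ell$ even when there is no mixing. Let the path choose one of two disjoint branches with equal probability. Each branch has $\ell$ stages, and each stage has two parallel edges, the rarer of which is taken with conditional probability $1/\ell$. By the preceding paragraph, steps of $1/3$ on rare edges and $1/(3\ell)$ on common edges are feasible. On the rare edges, (11) then has constant steps and (12) has exponents $O(\log\ell)$. In contrast, admissible steps $\mu_t$ that depend only on the stage must satisfy $\sum_t\mu_t\le1$. To see this, apply (3) with $\theta=\pm\mu_t$ according to the branch.

Condition (4) cannot be dropped. Take a chain of $n$ edges, together with a direct source-sink edge of probability $1/n$. Cauchy-Schwarz shows that $\mu_e=1/2$ satisfies (3). But if $I$ is the chain then $\mathbb Ee^{-W_I}\ge1/n$, so (2) forces $M_I\le2\log n$. Admissible steps on the chain therefore average $O((\log n)/n)$.

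The logarithm in (12) cannot be dropped either. Take vertices $0,\dots,n$ with sink $n$. From vertex $i-1$ let two edges of probability $1/2$ lead to $i$ and to the sink, so that both have $\gamma_e=2^{-i}$. For edges at levels $i$ and $j$ we have $\mathbb E[X_dX_e]/\sqrt{\gamma_d\gamma_e}\le2^{-|i-j|/2}$. The rows of this matrix sum to less than 12, so $\mu_e=1/12$ satisfies (13). Now apply (1) with $\theta_i=(i\log2)/L_i$ on the longest path and 0 elsewhere. This yields

$$\sum_{i=1}^n\frac{i\log2-1}{L_i}\le n\log2,$$

which rules out exponents $o(\log(1/\gamma_e))$ as $n$ grows. On this graph a common exponent must be of order $\ell$, although (11) has constant steps on every edge.

An algorithm need not use our pessimistic value of $c$. Given a feasible $\mu$, it can try $\nu=\mu,\mu/2,\mu/4,\dots$ and stop when one evaluation of $\Phi$ confirms the predicted gain. Admissibility is preserved when steps shrink, so at most 167 halvings are needed on any graph. This gives a guarantee for an adaptive search of the kind suggested in [17].

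One can also stay arbitrarily close to the original theorem. Substituting $\theta_e=x_e/L_e$ and using the convexity of $\Lambda$ shows that the valid reciprocal exponents in (1) form a convex set. So, with $L_e$ as in (12), the reciprocals $(1-\varepsilon)/\ell+\varepsilon/L_e$ are valid for every $\varepsilon\in[0,1]$.

Our optimality statements concern bounds on the denominator that are separable by edges and valid for arbitrary weight functions. Special parametric forms, or cancellation between numerator and denominator, may permit larger steps. We make no claim about convergence of the parameters. Two problems remain open: obtaining a moderate value of $c$ for all graphs, and testing feasibility in time comparable to a forward-backward pass.
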